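# A Short Proof of the Equivalence of Three Relaxations for Spanning Trees in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polzin and Vahdati Daneshmand showed that Warme's relaxation of the minimum spanning tree problem in hypergraphs is equivalent to its directed version and to a directed cut relaxation with the same cardinality equation. We give a short proof, for every hypergraph and at the level of feasible solutions. Any fractional orientation that minimizes the sum of the squared in-degrees, with one extra unit counted at the root, turns an undirected solution into a directed one. The proof uses one counting identity and one exchange within a single hyperedge. It needs no flows, duality or uncrossing.

**Keywords:** Steiner problem; Hypergraph; Relaxation; Orientation

## 1 Introduction

The Steiner problem asks for a cheapest tree connecting given terminals. Splitting such a tree at its inner terminals produces full Steiner trees (FSTs). Warme [9] regarded a family of candidate FSTs as a hypergraph on the terminals, so that assembling them becomes a minimum spanning tree problem in this hypergraph. He solved it using a linear relaxation with subtour constraints.

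Polzin and Vahdati Daneshmand [8] introduced two directed relaxations of this problem. Their main theoretical result (Lemmas 2 and 3 of [8]) is that both are equivalent to Warme's. The difficulty is to orient a fractional solution so that every terminal except the root has in-degree one. For this they build an auxiliary network, estimate its cuts and apply the max-flow min-cut theorem. A separate calculation then compares the two directed relaxations. Chakrabarty, Könemann and Pritchard [2] found a second route for Steiner instances. It passes through a partition relaxation, and uses the uncrossing of partitions and orientation results of Frank, Király and Király [3].

In this paper, we obtain the orientation by least squares. At a minimum of the sum of squared loads, nothing enters the set of most heavily loaded terminals. The subtour constraint for this one set then forces all loads to equal one. The identity used in that step also compares the two directed relaxations. Thus the auxiliary network, its cut analysis and the min-max theorem all disappear, and no cited result is needed.

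Both ingredients have precedents. The identity is a form of equations (10)–(12) of [8], where it serves only to compare the directed relaxations. Minimizing a convex function of the loads and inspecting the vertices of maximum load is an idea of Hajek [5]; see also Anantharam and Salez [1] and the related minimum-norm bases of Fujishige [4]. Leng, Qin, Li and Wang [7] use the same potential, with path reversals, for integral orientations of hypergraphs. Our contribution is the resulting proof of the equivalence, which we have not found in the literature.

The proof consists of identity (3) and Lemmas 1 and 2 in Section 2. Two supplements follow. Section 2.1 shows that the cardinality equation can be dropped from the cut relaxation if costs are nonnegative and hyperedges can be shrunk at no extra cost, but not in general. Section 3 recalls the comparison with cut relaxations in networks.

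### 1.1 Definitions

Let $H=(R,F)$ be a finite hypergraph whose vertices are called **terminals**. Each hyperedge $T\in F$ has at least two terminals and a real cost $c_T$. Parallel hyperedges are allowed. Fix a **root** $z_1\in R$ and put $R_1:=R\setminus\{z_1\}$. In the Steiner application, $F$ is a family of **FSTs** of a network, that is, of subtrees whose leaves are exactly their terminals, and $c_T$ is the total edge cost of $T$.

A **directed hyperedge** is a pair $(T,u)$ with $u\in T\in F$. It **enters** $S\subseteq R$ if $u\notin S$ and $T\cap S\ne\emptyset$. The set of directed hyperedges entering $S$ is $\Delta^-(S)$. We write $z$ for $\{z\}$, and $x(B)$ for the sum of the entries of a vector $x$ over a set $B$.

The **projection** of a vector $x=(x_{T,u})\ge0$ is the vector $X$ with $X_T=\sum_{u\in T}x_{T,u}$, and $x$ is then an **orientation** of $X$. Both have cost $\sum_T c_TX_T$. For the vector $X$ under consideration, or the projection of the vector $x$ under consideration, we put

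$$
e(S):=\sum_{T:\ T\cap S\neq\emptyset}(|T\cap S|-1)\,X_T .
$$

The optimal value of a program $Q$ is $v(Q)$, with $v(Q)=\infty$ if $Q$ is infeasible. Relaxations are **equivalent** if their values agree on every instance.

## 2 Spanning Trees in Hypergraphs: The Relaxations and Their Equivalence

Warme's relaxation is

$$
\begin{aligned}
\boxed{LP_{FST}}\qquad \sum_{T\in F}c_TX_T&\to\min,\qquad X\ge0,\\
e(R)&=|R|-1, &&(1.1)\\
e(S)&\le|S|-1\qquad(\emptyset\ne S\subseteq R). &&(1.2)
\end{aligned}
$$

The bound $X_T\le1$ follows from (1.2) for a two-element subset of $T$. The directed version prescribes the in-degrees as well:

$$
\begin{aligned}
\boxed{LP_{FS\vec T}}\qquad \sum_{(T,u)}c_Tx_{T,u}&\to\min,\qquad x\ge0,\ (1.1),\ (1.2),\\
x(\Delta^-(z))&=1\qquad(z\in R_1). &&(2)
\end{aligned}
$$

Given any $x\ge 0$, define the **load** of $S\subseteq R$ as the weight entering $S$, plus one unit if $S$ contains the root:

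$$
\ell(S):=x(\Delta^-(S))+|S\cap\{z_1\}|.
$$

Then

$$
\sum_{z\in S}\ell(z)=e(S)+\ell(S). \tag{3}
$$

Indeed, a directed hyperedge $(T,u)$ that meets $S$ enters $|T\cap S|-1$ terminals of $S$ if $u\in S$. It enters one more if $u\notin S$, which is exactly when it enters $S$. Hyperedges that miss $S$ contribute nothing, and the root's unit appears on both sides or on neither.

Since $\ell(R)=1$, the case $S=R$ shows:

$$
\text{(1.1) holds if and only if the average load of a terminal is } 1. \tag{4}
$$

**Lemma 1** A vector $X$ is feasible for $LP_{FST}$ if and only if it has an orientation that is feasible for $LP_{FS\vec T}$.

**Proof:** The "if" part holds by definition. Let $X$ be feasible. Its orientations form a nonempty compact set, so one of them, $x$, minimizes $\sum_{z\in R}\ell(z)^2$. Let $m$ be the largest load of a terminal, and let $S$ be the set of terminals with load $m$.

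Suppose that some $(T,u)$ with $x_{T,u}>0$ enters $S$. Choose $z\in T\cap S$ and move a small weight $\varepsilon>0$ from $(T,u)$ to $(T,z)$. This gives another orientation of $X$, in which $\ell(z)$ has dropped by $\varepsilon$, $\ell(u)$ has risen by $\varepsilon$, and all other terminals have kept their loads. Since we had $\ell(u)<\ell(z)$, the sum of squares decreases, a contradiction.

Hence $x(\Delta^-(S))=0$, so $\ell(S)\le1$. By (3) and (1.2),

$$
m\,|S|=e(S)+\ell(S)\le(|S|-1)+1=|S|.
$$

No terminal has load above $1$, and the average is $1$ by (4). So every terminal has load $1$, which gives (2). □

The third relaxation has cut constraints in place of (1.2) and (2):

$$
\begin{aligned}
\boxed{LP_{FSC}}\qquad \sum_{(T,u)}c_Tx_{T,u}&\to\min,\qquad x\ge0,\ (1.1),\\
x(\Delta^-(S))&\ge1\qquad(\emptyset\ne S\subseteq R_1). &&(5)
\end{aligned}
$$

A set containing the root always has load at least $1$. So (5) says that $\ell(S)\ge1$ for all nonempty $S\subseteq R$.

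**Lemma 2** $LP_{FS\vec T}$ and $LP_{FSC}$ have the same feasible solutions.

**Proof:** Let $x$ be feasible for either program. Every terminal has load at least $1$, hence exactly $1$ by (4). So (2) holds, and (3) becomes

$$
\ell(S)-1=(|S|-1)-e(S).
$$

Therefore $x$ satisfies (5) if and only if it satisfies (1.2). □

In particular, the bounds $x_{T,u}\le1$ are implied in both directed programs. Projection preserves cost, so the two lemmas prove the theorem.

**Theorem** (Polzin and Vahdati Daneshmand [8]) For every hypergraph and every root, $LP_{FS\vec T}$ and $LP_{FSC}$ have the same feasible set, and its projection is the feasible set of $LP_{FST}$. Consequently, for all costs,

$$
v(LP_{FST})=v(LP_{FS\vec T})=v(LP_{FSC}).
$$

### 2.1 Dropping the Cardinality Equation

Later work, such as [2], states the cut relaxation without (1.1). A remark in [8] asserts that this omission does not change the value when edge costs are positive. Example 1 below shows that a hypothesis on $F$ is needed.

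Call $(F,c)$ **shrinkable** if $c\ge0$ and, whenever $z\in T\in F$ and $|T|\ge3$, some $T'\in F$ has terminal set $T\setminus\{z\}$ and cost $c_{T'}\le c_T$. In a network with nonnegative edge costs, the family of all FSTs is shrinkable: delete the branch leading to $z$. The same holds for the family of all FSTs with at most $k$ terminals. The next proof combines the shrinking operation of [2] with a standard argument on tight sets.

**Lemma 3** If $(F,c)$ is shrinkable, omitting (1.1) from $LP_{FSC}$ does not change its value.

**Proof:** Let $x^0\ge0$ satisfy (5). Among all $x\ge0$ that satisfy (5) and cost no more than $x^0$, choose one with smallest $e(R)$. It exists because these vectors form a closed set and $e(R)\ge\sum x_{T,u}$. By (4), it suffices to show that $\ell(z)=1$ for each $z\in R$.

Call $S$ tight if $\ell(S)=1$; for example, $R$ is tight. The function $e$ is supermodular, being a sum of convex functions of the numbers $|T\cap S|$. So $\ell$ is submodular by (3). For tight sets $A,B$ containing $z$, this gives

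$$
1\le\ell(A\cap B)\le\ell(A)+\ell(B)-\ell(A\cup B)\le1 .
$$

Hence the intersection $W$ of all tight sets containing $z$ is tight.

Suppose that some $(T,u)$ with $x_{T,u}>0$ enters $z$ and has $u\in W$. Move weight $\varepsilon$ from $(T,u)$ to $(T',u)$, or simply remove it if $|T|=2$. This changes $\ell(S)$ only when $T\cap S=\{z\}$. Such a set contains $z$ but not $u$, so it is not tight. For small $\varepsilon>0$, therefore, (5) still holds, the cost does not rise and $e(R)$ drops, a contradiction.

So every directed hyperedge of positive weight that enters $z$ also enters $W$. Thus $1\le\ell(z)\le\ell(W)=1$. □

**Example 1** Take terminals $z_1,\dots,z_5$ and non-terminals $t,s_{34},s_{35},s_{45}$. Join $t$ to $z_1$ and $z_2$ by edges of cost $1$, and each $s_{ij}$ to $t,z_i,z_j$ by edges of cost $4$. Let $F$ consist of the three trees $Q_{ij}$ on $\{z_1,z_2,t,s_{ij},z_i,z_j\}$, each of cost $14$, and the path $P=(z_4,s_{45},z_5)$ of cost $8$. Every Steiner tree uses $t$ and at least two of the $s_{ij}$, so it has at least seven edges and costs at least $22$. Hence $Q_{34}$ and $P$ form a Steiner minimal tree, and $F$ is a legitimate candidate family.

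Let $q$ be the total weight of the $Q_{ij}$ in a solution of $LP_{FST}$. Constraint (1.2) for $\{z_1,z_2\}$ gives $q\le1$. Also $X_P\le1$, and (1.1) reads $3q+X_P=4$. So $q=X_P=1$, and $v(LP_{FSC})=v(LP_{FST})=22$. But weight $1/2$ on each $(Q_{ij},z_1)$ satisfies (5) at cost $21$.

## 3 Relation to Cut Relaxations in Networks

For completeness we include a comparison from [8]. The proof of Lemma 4 is the one indicated there, and Example 2 realizes the values of their Example 3. We claim no novelty in this section.

Let $G=(V,E,c)$ be a network with positive edge costs and terminals $R$. Replace each edge by two opposite arcs of the same cost, and let $\delta^-(W)$ and $\delta^+(W)$ be the sets of arcs entering and leaving $W$. The directed cut relaxation of Wong [10] is

$$
\begin{aligned}
\boxed{LP_C}\qquad \sum_a c_ay_a&\to\min,\qquad y\ge0,\\
y(\delta^-(W))&\ge1\qquad(W\subseteq V\setminus\{z_1\},\ W\cap R\ne\emptyset). &&(6)
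\end{aligned}
$$

Adding the flow-balance constraints $y(\delta^-(s))\le y(\delta^+(s))$ for $s\in V\setminus R$ (see Koch and Martin [6]) gives $LP_{C+FB}$.

**Lemma 4** If $F$ is a family of FSTs of $G$, then $v(LP_{FSC})\ge v(LP_{C+FB})\ge v(LP_C)$. The first inequality can be strict, even if $F$ contains all FSTs.

**Proof:** Let $x$ be feasible for $LP_{FSC}$. Regard $(T,u)$ as the tree $T$ directed away from $u$, and let $y_a$ be the total weight of the directed trees using the arc $a$. Then $y$ has the same cost as $x$. Every directed tree in $\Delta^-(W\cap R)$ has an arc in $\delta^-(W)$, so (5) implies (6). Each directed tree has one arc into each of its non-terminals and at least one arc out, so flow balance holds. The second inequality is immediate, and Example 2 gives strictness. □

**Example 2** Take the cycle $(z_1,s_1,z_2,s_2,z_3,s_3)$ with edges of cost $2$, and join a vertex $s_0$ to $s_1,s_2,s_3,z_4$ by edges of cost $1$. The terminals are $z_1,\dots,z_4$. FSTs with two, three and four terminals cost at least $3$, $6$ and $9$, respectively. Thus $c_T\ge3(|T|-1)$, and (1.1) gives $v(LP_{FSC})\ge9$.

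Now put $y=1$ on $[s_0,z_4]$, put $y=1/2$ on

$$
[z_1,s_1],\ [z_1,s_3],\ [s_1,z_2],\ [s_3,z_3],\ [s_1,s_0],\ [s_3,s_0],\ [s_0,s_2],\ [s_2,z_2],\ [s_2,z_3],
$$

and put $y=0$ elsewhere. These capacities admit a unit flow from $z_1$ to each other terminal, so (6) holds. Flow balance holds too, and hence $v(LP_{C+FB})\le8.5$.

## 4 Concluding Remarks

The proof of Lemma 1 uses (1.2) for a single set. It therefore gives an alternative for any $X\ge0$ satisfying (1.1): either a least-squares orientation of $X$ satisfies (2), or its terminals of maximum load form a violated subtour constraint.

Working directly with orientations also avoids a subtlety of the flow approach. In an orientation, $T$ contributes $X_T-x_{T,z}\le X_T$ to the in-degree of $z\in T$. The network in the report version of [8] gives the corresponding arcs infinite capacity, so a maximum flow need not describe an orientation. For instance, give weight $1/2$ to each of the three triples containing $z_1$ on four terminals. Each triple can then send a whole unit to a different terminal of $R_1$. A flow proof has to impose the capacities $X_T$ and account for them in the cut estimate. In Lemma 1 they are respected automatically.
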